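# Rooting out the Rumor Culprit in Homogeneous Networks of Exponential Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can the source of a rumor be found from one snapshot when the network looks nothing like a tree? We study the susceptible-infected (SI) model on vertex-transitive networks of exponential growth, with no assumption on cycles, curvature or expansion. First, on every such network that is unimodular, and so on every Cayley graph of exponential growth, a snapshot of $n$ infected nodes yields a list of $n^{o(1)}$ nodes that contains the source with probability tending to one. Second, among the $k$ victims of an earlier outbreak there are $k^{1-o(1)}$ suspects that can be told apart reliably, however late the snapshot is taken. Third, the same is true of two typical distant suspects. Fourth, on every Cayley graph of an infinite linear group with no infinite solvable normal subgroup, such as $\mathrm{SL}_3(\mathbb Z)$, the list has bounded size. There the detection probability is bounded below uniformly in $n$ and in the suspect set. An example shows that expansion cannot replace homogeneity. The main step is an inequality showing that a pair of infected nodes locates its own midpoint sufficiently often.

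## I. Introduction

A rumor or an epidemic is usually noticed long after it starts. The investigator sees who is infected, but not when or by whom. In a tree, a candidate source determines every route of transmission. In a network with cycles the routes compete, and one snapshot is consistent with a vast number of infection trees.

Dong, Zhang and Tan [1] asked how a prior set of suspects helps the investigator. On regular trees of degree at least three, they found that the maximum *a posteriori* (MAP) estimator is correct with probability at least $1/2$, whatever the finite suspect set and however large the snapshot. They attributed this to the large boundary of finite sets in a tree. For general graphs they proposed a heuristic based on breadth-first search.

In this paper we prove detection guarantees from two properties of the regular tree alone: it looks the same from every node, and its balls grow exponentially. Networks with these properties include all nonamenable Cayley graphs and products of trees with lattices. They also include amenable examples, such as lamplighter graphs, in which finite sets can have negligible boundary.

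### A. Related Works

Shah and Zaman [2], [3] introduced rumor centrality and analyzed it on regular and random trees. Khim and Loh [4] constructed confidence sets of bounded size on regular trees, and named more general graphs as the main open direction. Dawkins, Li and Xu [5] constructed confidence sets with valid coverage on arbitrary networks; our concern is how small such sets can be. Guarantees in the presence of cycles exist for other processes, including independent cascades on Erdős–Rényi graphs [6] and random trees with added noise edges [7]. The closest result in generality is that of Goenka, Keevash and Przybyłowski [8], who locate the start of a random walk from its trace on strongly transient transitive graphs. See [9] for a recent survey. We know of no earlier bound on the size of confidence sets for the SI model on general networks of exponential growth.

Several of our tools adapt known ideas. Lemma 8 is a fractional-moment version of the entropy argument for random walks on groups [10]. Martingale variance bounds for first-passage percolation go back to Kesten [11], and branching was used to obtain tight passage times in [12]. Lemma 10 builds on the use of finitely many group elements to put matrices in general position [13], [14]. The proof of Theorem 3 ends with Shannon's random coding argument.

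### B. Our Contributions

1) When all nodes are suspects, we narrow the source to $n^{o(1)}$ candidates on every unimodular transitive network of exponential growth.

2) When the suspects are the $k$ connected victims of an earlier outbreak, we find $k^{1-o(1)}$ of them that remain reliably distinguishable forever. This needs no unimodularity.

3) When there are two suspects, we prove reliable detection at all times for a typical distant pair.

4) When the suspects are arbitrary, we extend the uniform lower bound of [1], with a constant depending on the network, to all linear groups without an infinite solvable normal subgroup. We also construct an inhomogeneous network in which every finite set has a large boundary and the uniform bound fails.

### C. Organization

Section II describes the model and our estimator. Section III states and proves the results, and Section IV concludes. The proofs of the supporting statements are in the Appendix.

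## II. Rumor Spreading Model and Rumor Source Estimator

Table I collects the main notation.

**Table I. Key Terms and Symbols**

| Symbol | Definition |
|---|---|
| $D(x,R)$ | nodes within $R$ hops of $x$ |
| $B(A,t)$ | nodes infected at time $t$, starting from $A$ |
| $G_n$ | the first $n$ infected nodes |
| $p_t(x,y)$ | probability that $y\in B(x,t)$ |
| $m(t)$, $\lambda$ | expected outbreak size and its growth rate |
| $\mathbf{P_c}(n,S)$ | probability of correct detection among the suspects $S$ |

### A. Rumor Spreading Model

The network $G=(V,E)$ is infinite and connected, and $o$ is a fixed node. Except in Proposition 6, **$G$ is vertex-transitive of finite degree $\delta$ and has exponential growth**, meaning $|D(o,R)|\ge e^{cR}$ for some $c>0$ and all integers $R\geq 0$. It is *unimodular* if every automorphism-invariant function $\mu:V^2\to[0,\infty)$ satisfies the mass-transport identity
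$$\sum_y\mu(o,y)=\sum_x\mu(x,o).\tag{1}$$
All Cayley graphs and all amenable transitive graphs are unimodular [15].

The edges carry independent exponential delays of mean one. Let $T(x,y)$ be the least total delay of a path from $x$ to $y$, and put
$$B(A,t)=\{y: T(x,y)\le t\text{ for some }x\in A\}.$$
The process $B(A,\cdot)$ is the SI Markov chain, in which a healthy node is infected at a rate equal to its number of infected neighbors. The function $p_t(x,y)=\mathbf P(T(x,y)\le t)$ is symmetric. By Harris's inequality [16], events of the form $\{T(x,y)\le t\}$ and their intersections are positively correlated.

### B. Rumor Source Estimator: MAP and Lists

The observer knows $G$ and sees only the set $G_n\subset V$. If the source is uniform on a finite set $S$, the MAP estimator is correct with probability
$$\mathbf{P_c}(n,S)=\frac1{|S|}\sum_A\max_{s\in S}\mathbf P(G_n=A\mid s).$$

A *list rule* maps $G_n$, possibly at random, to a set $\mathcal L\subset V$. It has *error at most* $\varepsilon$ if $\mathbf P(s\notin\mathcal L\mid s)\le\varepsilon$ for every $s\in V$. Guessing uniformly from $\mathcal L\cap S$ then gives, for every $S$,
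$$\mathbf{P_c}(n,S)\ge(1-\varepsilon)/\max|\mathcal L|.\tag{2}$$

The sequence $(G_n)$ is a Markov chain whose transitions do not depend on the source. An observer of $G_n$ can therefore simulate all later snapshots and apply any rule designed for them. In particular $\mathbf{P_c}(n,S)$ decreases to a limit $\mathbf{P_c}(\infty,S)$.

### C. Vote Centrality

A *ballot* of order $\ell$ is a family of functions $f_y:V^\ell\to[0,1]$, $y\in V$, with $\sum_yf_y\le1$. Each $\ell$-tuple of infected nodes thus casts at most one vote. The *vote centrality* of $y$ is
$$\mathcal R(y,G_n)=n^{-\ell}\sum_{x\in G_n^\ell}f_y(x).$$
The centralities sum to at most one, so at most $1/\alpha$ nodes have centrality $\alpha$ or more.

Let $m(t)=\mathbf E|B(o,t)|$. By Lemma 7 below, $m(t)=e^{\lambda t+o(t)}$ with $\lambda>0$. We also use the envelope
$$\bar m(t)=\max_{0\le\sigma\le t}m(\sigma)e^{3\lambda(t-\sigma)/4}.$$

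**Proposition 1.** *For each $\ell$ there is a constant $K=K(G,\ell)$ with the following property. Let $a\ge K$ and $t\ge Ka$, and let $f:V^\ell\to[0,1]$ satisfy*
$$\sum_{x\in V^\ell}f(x)\prod_{i=1}^\ell p_t(s,x_i)\ge e^{-a}\bar m(t)^\ell.\tag{3}$$
*If the source is $s$ and $n=\lceil e^{Ka}\bar m(t)\rceil$, then with probability at least $1-2e^{-a}$,*
$$n^{-\ell}\sum_{x\in G_n^\ell}f(x)\ge e^{-2\ell Ka}.$$

*Remark 1:* Condition (3) concerns nodes taken from $\ell$ independent outbreaks. The conclusion concerns a single outbreak and holds with high probability. The proof is in Appendix D.

## III. Detection Probability: Analytical Results

### A. Main Results

**(1) The case where all nodes are suspects**

**Theorem 2.** *Suppose $G$ is unimodular. For every $\varepsilon>0$ there is $\gamma>0$ such that, for all large $n$, some automorphism-equivariant list rule has $|\mathcal L|\le n^\varepsilon$ and error at most $n^{-\gamma}$. Consequently,*
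$$\inf_S\mathbf{P_c}(n,S)=n^{-o(1)}.$$

*Remark 2:* In this rule, each pair of infected nodes votes for its most likely midpoint. Very little prior knowledge then gives exact detection. Suppose the source is a suspect and every other node is suspected independently with probability $n^{-2\varepsilon}$. About $n^{1-2\varepsilon}$ suspects are infected, yet the source is the only listed suspect with probability at least $1-n^{-\gamma}-n^{-\varepsilon}$. A growth assumption is needed, since on the line the infimum is of order $n^{-1/2}$ [1].

**(2) The case of connected suspects**

**Theorem 3.** *For every $\varepsilon>0$ there is $\gamma>0$ such that the following holds for all large $k$. Let $S$ be the first $k$ nodes infected in an earlier, independent outbreak. With probability at least $1-k^{-\gamma}$, there is $S'\subset S$ of diameter $O(\log k)$ in $G$ with*
$$|S'|\ge k^{1-\varepsilon},\qquad \mathbf{P_c}(\infty,S')\ge1-k^{-\gamma}.$$
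*On this event, $\mathbf{P_c}(\infty,S)\ge k^{-\varepsilon}/2$.*

*Remark 3:* A ball of radius $R$ therefore contains $e^{cR}$ suspects that can be told apart at all times with error $e^{-cR}$, for some $c>0$. Among transitive networks this property characterizes exponential growth, since otherwise the ball has too few nodes.

**(3) The case of two suspects**

**Theorem 4.** *Let $X_L$ be the position after $L$ steps of an independent lazy simple random walk from $o$. Then*
$$\lim_{L\to\infty}\mathbf E\,\mathbf{P_c}(\infty,\{o,X_L\})=1.$$

*Remark 4:* The limit in $n$ is taken first, so both suspects lie arbitrarily deep inside the infected region.

**(4) The case of multiple suspects with general connectivity**

A group is *linear* if it is a group of invertible matrices over some field.

**Theorem 5.** *Let $\Gamma$ be an infinite, finitely generated linear group with no infinite solvable normal subgroup, and let $G$ be its Cayley graph for any finite generating set. There is $C$ such that, for every $\varepsilon\in(0,1/2]$ and every $n$, some list rule has $|\mathcal L|\le\varepsilon^{-C}$ and error at most $\varepsilon$. Consequently,*
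$$\inf_{S}\ \inf_n\ \mathbf{P_c}(n,S)>0.$$

*Remark 5:* Examples are $\mathrm{SL}_d(\mathbb Z)$ for $d\ge2$, lattices in noncompact centerless simple Lie groups, and direct products of nonabelian free groups.

**Proposition 6.** *There is a connected, non-transitive network of maximum degree $10$ in which every finite set $U$ has at least $4|U|$ boundary edges, and which has connected suspect sets $S$ of arbitrarily large size $k$ with*
$$\mathbf{P_c}(n,S)\le(\log_4k+2)/k\qquad\text{for all }n\ge k^{220}.$$

*Remark 6:* Thus the boundary effect identified in [1] does not by itself give detection outside trees, even in the weaker sense of Theorem 2.

### B. Growth, Midpoints and Amplification

For $q\in[1/2,1]$ let $Z_q(t)=\sum_yp_t(o,y)^q$, so that $Z_1=m$. The next three lemmas are proved in Appendices A–C.

**Lemma 7.**

*i) For all $r,t\ge0$,*
$$\max_yp_r(x,y)p_t(y,z)\le p_{r+t}(x,z)\le\sum_yp_r(x,y)p_t(y,z).\tag{4}$$

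*ii) On any graph of maximum degree $\delta$, the set $B(x,t)$ reaches distance $R\geq1$ from $x$ with probability at most $(e\delta t/R)^R$. Moreover $\mathbf E|B(x,t)|\le e^{\delta t}$, and $\mathbf P(T(x,y)>v)\le2^Re^{-v/2}$ for $y\in D(x,R)$.*

*iii) Each $Z_q$ is finite, continuous, nondecreasing and submultiplicative. There is $\lambda_q$ with $e^{\lambda_qt}\le Z_q(t)=e^{\lambda_qt+o(t)}$. Also $\lambda_q\ge\lambda:=\lambda_1>0$, and $\lambda_q\to\lambda$ as $q\to1$.*

*iv) We have $\bar m(t)=e^{\lambda t+o(t)}$ and $\bar m(t-\tau)\le e^{-3\lambda\tau/4}\bar m(t)$. There are arbitrarily large $t$ with $\bar m(t)=m(t)$.*

*v) For each integer $j\geq1$ there is $C_j$ with $\mathbf E|B(o,t)|^j\le C_j\bar m(t)^j$ for all $t$.*

The key lemma says that, on average, the single best intermediate node in (4) accounts for a substantial share of the infection probability.

**Lemma 8.** *For $q\in[1/2,1)$ and $r,t>0$,*
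$$\sum_xp_{r+t}(o,x)^{q-1}\max_yp_r(o,y)p_t(y,x)\ \ge\ Z_q(r+t)\left(\frac{Z_q(r+t)}{Z_q(r)Z_q(t)}\right)^{1/(1-q)}.$$

Now fix a source $s$, a time $t$, and a nonnegative increasing function $F$ on finite sets, bounded by a polynomial in the size of the set. Let $(\mathcal F_\tau)$ be the filtration of $B(s,\cdot)$, and put
$$\psi(\tau,A)=\mathbf EF(B(A,t-\tau)),\qquad M_\tau=\psi(\tau,B(s,\tau)).$$
Then $M_\tau=\mathbf E[F(B(s,t))\mid\mathcal F_\tau]$ is a square-integrable martingale. It is continuous and monotone between infections, so its quadratic variation is the sum of its squared jumps:
$$\mathbf E(M_t-M_u)^2=\mathbf E\sum_{z:\,u<T(s,z)\le t}\Delta_z^2.\tag{5}$$
Here $\Delta_z=\psi(\tau,A\cup\{z\})-\psi(\tau,A)$, where $\tau=T(s,z)$ and $A$ is the set infected before $z$.

**Lemma 9.** *There is $K_0=K_0(G)$ with the following property. Suppose $a\ge K_0$, $t\ge K_0a$, $M_0\ge e^{-a}$, and*
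$$\mathbf E(M_t-M_u)^2\le e^{a-\lambda u/4}\qquad(0\le u\le t).\tag{6}$$
*Then $F(B(s,t+K_0a))\ge e^{-a}/4$ with probability at least $1-e^{-a}$.*

### C. Proof of Theorem 2: Suspecting all Nodes

For $t>0$ put
$$\pi_t(x,x')=\max_yp_t(x,y)p_t(y,x'),\qquad \Pi(t)=\sum_{x'}\pi_t(o,x').$$
The products are positive and summable in $y$, so the maximum is attained at finitely many nodes. Let the ballot $f_y(x,x')$ divide one vote equally among them. This ballot is invariant under automorphisms.

**(1) The total weight of the best midpoints**

Fix $q\in(1/2,1)$ and apply Lemma 8 with $r=t$. By Lemma 7-iii its right side is $e^{2\lambda_qt+o(t)}$. By (4) we have $\pi_t\le p_{2t}$, so its left side is at most $\sum_x\pi_t(o,x)^q$. Since $\sum_x\pi_t(o,x)^{1/2}\le Z_{1/2}(t)^2$, Hölder's inequality gives
$$e^{2\lambda t-o(t)}\le\sum_x\pi_t(o,x)^q\le\Pi(t)^{2q-1}Z_{1/2}(t)^{4-4q}.$$
Hence
$$\liminf_{t\to\infty}\frac{\log\Pi(t)}t\ge\frac{2\lambda-(4-4q)\lambda_{1/2}}{2q-1}.$$
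Letting $q\to1$, we obtain
$$\Pi(t)\ge e^{-o(t)}\bar m(t)^2.\tag{7}$$

**(2) The votes received by the source**

Define the invariant function
$$\mu(x,y)=\sum_{x'}p_t(x,y)p_t(y,x')f_y(x,x').$$
Then $\sum_y\mu(s,y)=\Pi(t)$ for every $s$. By (1) and the symmetry of $p_t$,
$$\sum_{x,x'}f_s(x,x')p_t(s,x)p_t(s,x')=\sum_x\mu(x,s)=\Pi(t).\tag{8}$$

**(3) The list**

Let $K=K(G,2)$, and fix $\eta>0$ with $K\eta\le1$ and $4K\eta\le\varepsilon\lambda$. Given a large $n$, define $t$ by $n=e^{K\eta t}\bar m(t)$ and put $a=\eta t$. Then $e^{\lambda t}\le n\le e^{(\lambda+2)t}$. Set
$$\mathcal L=\{y:\mathcal R(y,G_n)\ge e^{-4Ka}\}.$$
This list has at most $e^{4Ka}\le n^\varepsilon$ nodes. By (7) and (8), the function $f_s$ satisfies (3) when $n$ is large. Proposition 1 bounds the error by $2e^{-a}\le2n^{-\eta/(\lambda+2)}$. The last assertion follows from (2). ∎

### D. Proof of Theorem 3: Connected Suspects

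The snapshot may now be arbitrarily late, so we cannot afford a loss $e^{o(t)}$ in its age $t$. We weight the infected nodes so that all losses depend only on $k$.

Let $K=K(G,1)$. Fix $\eta\in(0,\lambda)$, small in terms of $G$ and $\varepsilon$, with $K\eta\le1$ and $K_0\eta\le1/2$. Define $r$ by $k=e^{K\eta r}\bar m(r)$, and put $a=\eta r$.

Let $R_0=4e\delta^3$ and $D=D(o,R_0r)$. By Lemma 7-ii,
$$\sum_{y\notin D}p_r(o,y)^{1/2}\le\sum_{R>R_0r}(e\delta^3r/R)^{R/2}\le1.\tag{9}$$
For $y\in D$, requiring every delay on a shortest path to be at most $1/(2R_0)$ gives $p_{r/2}(o,y)\ge(1-e^{-1/(2R_0)})^{R_0r}$. We may therefore fix $q\in(3/4,1)$, independent of $r$, such that $\lambda_{2q-1}<5\lambda/4$ and
$$p_{r/2}(o,y)^{q-1}\le e^{a/8}\qquad(y\in D).\tag{10}$$
From now on $r$ is large in terms of $G$, $\eta$ and $q$.

**(1) The weights**

Put $\lambda'=\lambda_q-1/r\ge3\lambda/4$. The continuous function $Z_q(\theta)e^{-\lambda'\theta}$ tends to infinity. It therefore equals its running maximum at arbitrarily large times $\theta$, and at such times
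$$Z_q(\theta-\sigma)\le e^{-\lambda'\sigma}Z_q(\theta)\qquad(0\le\sigma\le\theta).\tag{11}$$
For such a $\theta\geq2r$ put $t=\theta-r$ and
$$w(x)=\frac{e^{\lambda'r}p_\theta(o,x)^{q-1}}{Z_q(\theta)},\qquad w(A)=\sum_{x\in A}w(x).$$
By (4), $p_\theta(o,x)\ge p_{r+\tau}(o,z)p_{t-\tau}(z,x)$. Together with (11), this gives, for all $z$ and $0\le\tau\le t$,
$$\mathbf Ew(B(z,t-\tau))\le p_{r+\tau}(o,z)^{q-1}e^{-3\lambda\tau/4}.\tag{12}$$

**(2) Many suspects have a heavy region of their own**

Partition $V$ into regions $U_y$ by assigning each $x$ to a node $y$ that maximizes $p_r(o,y)p_t(y,x)$. Let $h(y)=\mathbf Ew(B(y,t)\cap U_y)$. Lemma 8, (11) and Lemma 7 give
$$\sum_yp_r(o,y)h(y)\ge e^{\lambda'r}\left(\frac{e^{\lambda'r}}{Z_q(r)}\right)^{1/(1-q)}\ge e^{-a/4}\bar m(r).\tag{13}$$
The last step holds for large $r$, uniformly in $\theta$.

Let $Y=\{y\in D:h(y)\ge e^{-a/2}\}$. By (12), $h(y)\le p_r(o,y)^{q-1}$. Hence, by (9), the nodes outside $D$ contribute at most $1$ to the sum in (13). Those in $D\setminus Y$ contribute at most $e^{-a/2}m(r)$. On $Y$ we have $h\le e^{a/8}$ by (10). It follows that
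$$\sum_{y\in Y}p_r(o,y)\ge e^{-a}\bar m(r).$$
Since $D$ is finite, the same set $Y$ arises along an unbounded sequence of times $\theta$. We fix this $Y$ and use only those times.

We may assume that the earlier outbreak started at $o$. Proposition 1, applied at time $r$ to $f=\mathbf 1_Y$, shows that with probability at least $1-2e^{-a}$,
$$|S\cap Y|\ge ke^{-2Ka}.\tag{14}$$

**(3) A short list for sources in $Y$**

Let the source be $y\in Y$. Choose a finite $U\subset U_y$ such that $F(A)=w(A\cap U)$ has $M_0\ge e^{-a}$. If $z$ is infected at time $\tau$, then (12), (4) and (10) give
$$0\le\Delta_z\le\mathbf Ew(B(z,t-\tau))\le e^{a/8}p_\tau(y,z)^{q-1}e^{-3\lambda\tau/4}.$$
For $z\ne y$, the time $T(y,z)$ has the continuous distribution function $\tau\mapsto p_\tau(y,z)$. So (5) yields
$$\begin{aligned}
\mathbf E(M_t-M_u)^2&\le e^{a/4}\sum_{z\ne y}\int_u^\infty e^{-3\lambda\tau/2}p_\tau(y,z)^{2q-2}\,dp_\tau(y,z)\\
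&\le\frac{e^{a/4}}{2q-1}\sum_{j\ge\lfloor u\rfloor}e^{-3\lambda j/2}Z_{2q-1}(j+1)\le C e^{a/4-\lambda u/4},
\end{aligned}$$
where $C$ depends only on $G$ and $q$. Thus (6) holds for large $r$.

Put $v=K_0a\le r/2$ and $B'=B(y,t+v)$. By Lemma 9, $w(B'\cap U_y)\ge e^{-a}/4$ with probability at least $1-e^{-a}$. On the other hand, (4), (12) and (10) give
$$\mathbf Ew(B')\le\sum_zp_v(y,z)p_r(o,z)^{q-1}\le p_{r-v}(o,y)^{q-1}Z_q(v)\le e^{a/8}Z_{1/2}(v)\le e^{K_1a},$$
where $K_1$ depends only on $G$. So $w(B')\le e^{(K_1+1)a}$ with probability at least $1-e^{-a}$.

Given $n$, take $\theta$ so large that $|B'|\ge n$ with probability at least $1-e^{-a}$. From $G_n$, simulate the later snapshots. List a node $y'\in Y$ if some $j\ge n$ satisfies
$$w(G_j\cap U_{y'})\ge e^{-a}/4\quad\text{and}\quad w(G_j)\le e^{(K_1+1)a}.$$
The regions are disjoint and the snapshots are nested, so at most $\Lambda=4e^{(K_1+2)a}$ nodes are listed. Taking $j=|B'|$ shows that every source in $Y$ is listed with probability at least $1-3e^{-a}$.

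**(4) Exact detection**

Suppose (14) holds, and let $N=|S\cap Y|$. Choose $S'\subset S\cap Y$ uniformly among the subsets of size $k'=\lceil Ne^{-a}/\Lambda\rceil$, and choose the source uniformly in $S'$. Given the source and the list, the expected number of other listed members of $S'$ is at most $(k'-1)\Lambda/(N-1)\le2e^{-a}$. Hence some $S'$ has $\mathbf{P_c}(n,S')\ge1-5e^{-a}$.

There are finitely many choices of $S'$, so one of them works for infinitely many $n$. By monotonicity it works for all $n$. It lies in $D$, and
$$k'\ge\tfrac14ke^{-(2K+K_1+3)a}.$$
Since $k^{\eta/(\lambda+2)}\le e^a\le k^{\eta/\lambda}$, and $K,K_1$ do not depend on $\eta$, a small enough $\eta$ gives the stated bounds. Finally, $\mathbf{P_c}(\infty,S)\ge(k'/k)\,\mathbf{P_c}(\infty,S')$. ∎

### E. Proof of Theorem 4: Two Suspects

Consider the Bhattacharyya coefficient
$$\beta_n(x,y)=\sum_A\sqrt{\mathbf P(G_n=A\mid x)\,\mathbf P(G_n=A\mid y)}.$$
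By the Markov property and the Cauchy–Schwarz inequality, it increases to a limit $\beta(x,y)$. We have $1-\mathbf{P_c}(\infty,\{x,y\})\le\beta(x,y)/2$. The kernel $\beta$ is automorphism-invariant and positive semidefinite, so $\beta(x,y)=\langle\xi_x,\xi_y\rangle$ for unit vectors $\xi_x$ in a Hilbert space.

Let $S'$ be as in Theorem 3, and let $e_x$ be the error probability of the MAP estimator on $S'$ at size $n$ when the source is $x$. For distinct $x,y\in S'$, splitting the sum according to whether the estimate is $x$ gives $\beta_n(x,y)\le\sqrt{e_x}+\sqrt{e_y}$. Averaging and letting $n\to\infty$, we see that $\bar\xi=|S'|^{-1}\sum_{x\in S'}\xi_x$ satisfies
$$\|\bar\xi\|^2\le|S'|^{-1}+2\sqrt{1-\mathbf{P_c}(\infty,S')}.$$
By Theorem 3, this can be made arbitrarily small.

Let $u_L(x)$ be the mean of $\xi_{X_L}$ for the walk started at $x$. By transitivity, $c_L=\|u_L(x)\|^2$ and $b_L=\langle\xi_x,u_L(x)\rangle$ do not depend on $x$. The vector $u_{L+1}(x)$ is the average of $u_L$ with weight $1/2$ at $x$ and $1/(2\delta)$ at each neighbor. The variance of this average is $c_L-c_{L+1}$, so for neighbors $x,y$,
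$$\|u_L(x)-u_L(y)\|^2\le4\delta(c_L-c_{L+1}).$$
Thus $c_L$ decreases to a limit, and $\|u_L(x)-u_L(o)\|\to0$ for every fixed $x$. Averaging over $x\in S'$ gives $b_L=\langle\bar\xi,u_L(o)\rangle+o(1)$, so $\limsup_L b_L\le\|\bar\xi\|$. Therefore $\mathbf E\beta(o,X_L)=b_L\to0$. ∎

### F. Proof of Theorem 5: Multiple Suspects

The group $\Gamma$ is not virtually solvable. By the Tits alternative [17], a finitely generated linear group with this property contains a nonabelian free group, so $G$ has exponential growth. We let $\Gamma$ act on $G$ by left multiplication and take $o$ to be the identity. The following lemma is proved in Appendix E.

**Lemma 10.** *There are integers $\ell,J$, a finite set $\Phi\subset\Gamma$ and a set $\Omega\subset\Gamma^\ell$ such that:*

*i) for every $x\in\Gamma^\ell$ there is $g\in\Phi^\ell$ with $(g_1x_1,\dots,g_\ell x_\ell)\in\Omega$;*

*ii) for every $x\in\Gamma^\ell$ there are at most $J$ elements $y\in\Gamma$ with $(y^{-1}x_1,\dots,y^{-1}x_\ell)\in\Omega$.*

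By ii), $f_y=J^{-1}\mathbf 1_{y\Omega}$ is a ballot. By invariance we may assume that the source is $o$. The map into $\Omega$ given by i) is at most $|\Phi|^\ell$-to-one, and $p_t(o,gx)\ge p_1(o,g)p_{t-1}(o,x)$ by (4). Since $m(t)\le m(1)m(t-1)$,
$$\sum_xf_o(x)\prod_ip_t(o,x_i)\ge\frac1J\left(\frac{m(t-1)\min_{g\in\Phi}p_1(o,g)}{|\Phi|}\right)^\ell\ge c\,m(t)^\ell,$$
where $c>0$ does not depend on $t\ge1$.

Take $a=\max\{K,\log(1/c),\log(2/\varepsilon)\}$. Then (3) holds whenever $t\ge Ka$ and $\bar m(t)=m(t)$. By Proposition 1, the nodes of centrality at least $e^{-2\ell Ka}$ form a list with error at most $\varepsilon$ and size at most $e^{2\ell Ka}\le\varepsilon^{-C}$. By Lemma 7-iv this applies to arbitrarily large $n$. Simulating later snapshots extends it to all $n$, and (2) gives the last assertion. ∎

### G. Proof of Proposition 6: Expansion without Homogeneity

The construction is a variant of the de Bruijn graph. For $j\ge0$, let level $V_j$ consist of the binary strings indexed by $\{j+1,\dots,3j\}$. Join two strings in consecutive levels when they agree on their common indices.

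The single node of $V_0$ has four neighbors above it. Every other node has eight neighbors above it and one or two below. Summing the difference of these two numbers over a finite set $U$ cancels the internal edges. Hence $U$ has at least $4|U|$ boundary edges.

Let $W_j=V_0\cup\dots\cup V_j$ and take $S=W_j$ with $j\geq1$, so that $4^j\le k\le4^{j+1}$. Flipping the bit of index $i$ in every string that has one is an automorphism. The flips with $i\le3j$ fix every node outside $W_{3j}$, and they generate a group that is transitive on each level of $S$. So if $A\supset W_{3j}$, the likelihood $\mathbf P(G_n=A\mid s)$ depends only on the level of $s\in S$. It follows that
$$k\,\mathbf{P_c}(n,S)\le j+1+k\max_{s\in S}\mathbf P(G_n\not\supset W_{3j}\mid s).$$
Every node of $W_{3j}$ is within $4j$ hops of $s$. By Lemma 7-ii at time $30j$, the last probability is at most
$$4^{3j+1}2^{4j}e^{-15j}+e^{300j}/n.$$
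This is at most $1/k$ when $n\ge k^{220}$. ∎

## IV. Conclusion

On a homogeneous network, exponential growth alone forces an SI outbreak to retain information about its source forever. Under unimodularity it reduces the candidates from $n$ to $n^{o(1)}$, and for linear groups without an infinite solvable normal subgroup the number of candidates is bounded.

We expect bounded lists on every transitive network of exponential growth, but we have not proved this. Our argument gives no rate for the $o(1)$ in Theorem 2, and it uses unimodularity in (8). It does not apply to networks of subexponential growth such as $\mathbb Z^d$.

## Appendix

### A. Proof of Lemma 7

i) The lower bound follows from the triangle inequality for $T$ and Harris's inequality. For the upper bound, condition on $B(x,r)=A$. By the Markov property, $z$ is infected by time $r+t$ with probability $\mathbf P(z\in B(A,t))\le\sum_{y\in A}p_t(y,z)$.

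ii) There are at most $\delta^R$ self-avoiding paths of $R$ edges from $x$. Each has total delay at most $t$ with probability at most $t^R/R!$, which gives the first bound. The size $|B(x,t)|$ is dominated by a Yule process of rate $\delta$, which has mean $e^{\delta t}$ and finite moments. The last bound is Markov's inequality along a shortest path, since a delay $X$ has $\mathbf Ee^{X/2}=2$.

iii) Part ii) gives finiteness. For $y\ne o$, the time $T(o,y)$ is the delay of one of countably many paths, so it has no atoms. Continuity follows by dominated convergence. From (4) and $(\sum_y\alpha_y)^q\le\sum_y\alpha_y^q$ we get $Z_q(r+t)\le Z_q(r)Z_q(t)$, and Fekete's lemma provides $\lambda_q$. Hölder's inequality gives
$$Z_1\le Z_q\le Z_1^{2q-1}Z_{1/2}^{2-2q},$$
so $\lambda_q\ge\lambda$ and $\lambda_q\to\lambda$. Finally, $\mathbf ET(o,y)\le R$ on $D(o,R)$. Hence $m(2R)\ge|D(o,R)|/2$, and $\lambda>0$.

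iv) The function $\bar m(t)e^{-3\lambda t/4}$ is the running maximum of the continuous function $m(t)e^{-3\lambda t/4}=e^{\lambda t/4+o(t)}$. All three claims follow.

v) Start independent SI processes at the points of a finite set $A$. A node outside their union joins it at a rate at least equal to its number of neighbors in the union. So the SI process from $A$ can be coupled to stay inside the union. Consequently $|B(o,t+u)|$ is stochastically dominated by $Y_1+\dots+Y_N$, where $N$ is distributed as $|B(o,u)|$, each $Y_i$ is distributed as $|B(o,t)|$, and all are independent.

Fix $u$ with $m(u)\le e^{3\lambda u/2}/2$. We use induction on $j$, the case $j=1$ being immediate. Expand the $j$th power of the sum. The terms involving two or more distinct $Y_i$ factor into lower moments, and $N$ has finite moments. Thus
$$\mathbf E|B(o,t+u)|^j\le m(u)\,\mathbf E|B(o,t)|^j+C\bar m(t)^j.$$
By iv) and $j\ge2$, the ratio $c(t)=\mathbf E|B(o,t)|^j/\bar m(t)^j$ satisfies $c(t+u)\le c(t)/2+C$. It is bounded on $[0,u]$, hence everywhere. ∎

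### B. Proof of Lemma 8

Fix $x$ and write $p=p_{r+t}(o,x)$, $\alpha_y=p_r(o,y)p_t(y,x)$ and $b=\sum_y\alpha_y^q$. By (4),
$$p\le\sum_y\alpha_y\le b\,(\max_y\alpha_y)^{1-q},\qquad\text{so}\qquad\frac{\max_y\alpha_y}p\ge\left(\frac b{p^q}\right)^{-1/(1-q)}.$$
Average over $x$ with the probability weights $p^q/Z_q(r+t)$. The average of $b/p^q$ is $Z_q(r)Z_q(t)/Z_q(r+t)$. Jensen's inequality for the convex function $z\mapsto z^{-1/(1-q)}$ completes the proof. ∎

### C. Proof of Lemma 9

We find one favorable early state and then wait until the outbreak covers it. Put $u=\max\{5,40/\lambda\}\,a$ and $R=\lceil e^2\delta u\rceil$. For large $K_0$ we have $u\le t$ and $a\ge3$.

By (6) at time $0$, $\operatorname{Var}M_u\le\operatorname{Var}M_t\le e^a$. The Paley–Zygmund inequality gives
$$\mathbf P(M_u\ge e^{-a}/2)\ge\frac{M_0^2}{4(M_0^2+e^a)}\ge\frac{e^{-3a}}8.$$
By (6) and Markov's inequality, $\operatorname{Var}(M_t\mid\mathcal F_u)>e^{-4a}$ with probability at most $e^{-5a}$. By Lemma 7-ii, $B(s,u)\not\subset D(s,R)$ with probability at most $e^{-R}\le e^{-5a}$.

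Since $e^{-3a}/8>2e^{-5a}$, there is a deterministic set $A\subset D(s,R)$ for which $F(B(A,t-u))$ has mean at least $e^{-a}/2$ and variance at most $e^{-4a}$. By Chebyshev's inequality,
$$\mathbf P\big(F(B(A,t-u))<e^{-a}/4\big)\le16e^{-2a}.$$
By Lemma 7-ii, if $K_0$ is large enough,
$$\mathbf P\big(A\not\subset B(s,K_0a)\big)\le\delta^{R+1}2^Re^{-K_0a/2}\le e^{-2a}.$$
Use the same edge delays for both events. Outside the second, $B(s,t+K_0a)\supset B(A,t-u)$. As $F$ is increasing, the conclusion fails with probability at most $17e^{-2a}\le e^{-a}$. ∎

### D. Proof of Proposition 1

Let $F(A)=\bar m(t)^{-\ell}\sum_{x\in A^\ell}f(x)$. Harris's inequality and (3) give $M_0\ge e^{-a}$. Below, constants depend only on $G$ and $\ell$.

A tuple in $B(A\cup\{z\},t-\tau)^\ell$ that is not in $B(A,t-\tau)^\ell$ has a coordinate in $B(z,t-\tau)$. The number of such tuples is at most
$$\ell\,|B(z,t-\tau)|\,|B(A\cup\{z\},t-\tau)|^{\ell-1}.$$
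Put $W=(|B(s,t)|/\bar m(t))^{2\ell-2}$. The Cauchy–Schwarz inequality, Lemma 7-iv and v, and the strong Markov property at $\tau=T(s,z)\le t$ give
$$\Delta_z^2\le Ce^{-3\lambda\tau/2}\,\mathbf E[W\mid\mathcal F_\tau].$$
Insert this in (5) and group the nodes by the integer part of their infection times. Using Cauchy–Schwarz and Lemma 7 again,
$$\begin{aligned}
\mathbf E(M_t-M_u)^2&\le C\sum_{j\ge\lfloor u\rfloor}e^{-3\lambda j/2}\,\mathbf E\big[W|B(s,j+1)|\big]\\
&\le C'\sum_{j\ge\lfloor u\rfloor}e^{-3\lambda j/2}\bar m(j+1)\le C''e^{-\lambda u/4}.
\end{aligned}$$
So Lemma 9 applies if $K$ is large. Also, for $K\ge\delta K_0+1$,
$$\mathbf P\big(|B(s,t+K_0a)|>n\big)\le m(t)e^{\delta K_0a}/n\le e^{-a}.$$
Therefore $F(G_n)\ge e^{-a}/4$ with probability at least $1-2e^{-a}$. Since $n\le2e^{Ka}\bar m(t)$, the normalized sum is then at least $\frac14e^{-a}(2e^{Ka})^{-\ell}$. This is at least $e^{-2\ell Ka}$ for large $K$. ∎

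### E. Proof of Lemma 10

**(1) An irreducible representation**

We use standard facts on algebraic groups [18], working over an algebraic closure. Let $H$ be the identity component of the Zariski closure of $\Gamma$. The subgroup $\Gamma_0=\Gamma\cap H$ has finite index, is finitely generated, and is Zariski dense in $H$.

The semisimple group $H/\mathrm{rad}(H)$ is nontrivial. The preimage in $H$ of its center is solvable and normalized by $\Gamma$, so it meets $\Gamma$ in a finite group. Take an irreducible representation of $H/\mathrm{rad}(H)$ that is nontrivial on each simple factor, for instance the one whose highest weight is the sum of the positive roots. Its kernel is central. We obtain an irreducible representation $\rho:H\to\mathrm{SL}_d$ with finite kernel on $\Gamma_0$.

**(2) General position**

Put $\ell_0=2d-1$. For column vectors $u_1,\dots,u_{\ell_0}$ and $g\in H^{\ell_0}$, let $Q_g(u)$ be the product of all $d\times d$ minors of the matrix with columns $\rho(g_i)u_i$.

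If the $u_i$ are nonzero, each orbit $\rho(H)u_i$ spans the space, so each minor is a nonzero function of $g$. Since $H^{\ell_0}$ is irreducible and $\Gamma_0^{\ell_0}$ is dense in it, $Q_g(u)\ne0$ for some $g\in\Gamma_0^{\ell_0}$.

Now set one chosen coordinate of each $u_i$ equal to $1$. The polynomials $Q_g$, $g\in\Gamma_0^{\ell_0}$, then have no common zero. The Nullstellensatz gives a finite polynomial identity
$$1=\sum_gP_g(u)Q_g(u).\tag{15}$$
There are finitely many choices of coordinates. Let $\Phi$ consist of the group elements appearing in the resulting identities. Let $\mathcal A$ be a finitely generated subring of the field containing their coefficients and all matrix entries of $\rho(\Gamma_0)$.

**(3) One absolute value**

Let $\nu$ be an absolute value on the fraction field of $\mathcal A$, and let $\|\cdot\|$ denote the largest absolute value of an entry. Constants in this step may depend on $\nu$.

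Given $x\in\Gamma_0^{\ell_0}$, let $u_i$ be a column of $\rho(x_i)$ containing a largest entry, divided by that entry. Since $\|u_i\|=1$, identity (15) shows that $\nu(Q_g(u))$ is at least a positive constant for some $g\in\Phi^{\ell_0}$. Each minor is bounded above, so each is also bounded below.

By Cramer's rule, any $d$ of the vectors $\rho(g_i)u_i$ form a matrix with bounded inverse. Hence, for every $v\in\Gamma_0$, the inequality $\|\rho(vg_i)u_i\|\ge c'\|\rho(v)\|$ fails for at most $d-1$ indices. Also $\|\rho(g_ix_i)\|\le C\|\rho(x_i)\|$. Thus, for a suitable $c>0$, the tuple $(g_ix_i)_i$ belongs to the set $\Omega_\nu$ of all $z\in\Gamma_0^{\ell_0}$ such that, for every $v\in\Gamma_0$,
$$\|\rho(vz_i)\|\ge c\|\rho(v)\|\,\|\rho(z_i)\|\quad\text{for at least }d\text{ indices }i.$$

Suppose both $z$ and $vz$ lie in $\Omega_\nu$. Two sets of $d$ indices out of $2d-1$ intersect, so some $i$ satisfies
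$$\|\rho(vz_i)\|\ge c\|\rho(v)\|\,\|\rho(z_i)\|,\qquad\|\rho(z_i)\|\ge c\|\rho(v^{-1})\|\,\|\rho(vz_i)\|.$$
Since $\det\rho(v^{-1})=1$, we have $\|\rho(v^{-1})\|\ge1/d$. Therefore
$$\|\rho(v)\|\le d/c^2.\tag{16}$$

**(4) Combining absolute values**

We use the strong discrete embeddability of finitely generated fields [19]. It states that, for a finitely generated domain $\mathcal A$, there is a finite set $\mathcal N$ of absolute values on its fraction field with the following property. For every $b$ there is a further finite set $\mathcal N'$ of absolute values such that, for every $b'$, only finitely many elements of $\mathcal A$ are bounded by $b$ on $\mathcal N$ and by $b'$ on $\mathcal N'$.

Choose $b$ to exceed the bounds (16) for $\nu\in\mathcal N$. Take the corresponding $\mathcal N'$, and choose $b'$ to exceed the bounds (16) for $\nu\in\mathcal N'$. Let
$$\Omega_0=\prod_{\nu\in\mathcal N\cup\mathcal N'}\Omega_\nu\subset\Gamma_0^\ell,\qquad\ell=\ell_0|\mathcal N\cup\mathcal N'|.$$
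This set has property i) in $\Gamma_0$. By (16) and the finiteness of the kernel, the number $J_0$ of elements $v\in\Gamma_0$ with $v\Omega_0\cap\Omega_0\ne\emptyset$ is finite.

Finally, write each $x\in\Gamma$ as $\bar x\,\kappa$, with $\bar x\in\Gamma_0$ and $\kappa$ in a fixed set of coset representatives. Let $\Omega=\{x\in\Gamma^\ell:(\bar x_i)_i\in\Omega_0\}$. The map $x\mapsto\bar x$ commutes with left multiplication by $\Gamma_0$, so i) holds. A given tuple lies in $y\Omega$ for at most $J_0$ elements $y$ of each left coset of $\Gamma_0$. So ii) holds with $J=J_0[\Gamma:\Gamma_0]$. ∎
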